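# The Memory Cost of Ruling Out Collapse in Forward Propagation Learning with a Gaussian Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can be trained online with a few traces per synapse when its units recur independently and its loss is a sum over time. R-JEPA [1] uses such a loss and relies on a stop-gradient to avoid representational collapse. This work determines what it costs to rule out collapse through the objective instead.

We consider differentiable regularizers of the distribution of an $n$-dimensional embedding that have the standard Gaussian among their minimizers. If such a regularizer depends on $K$ statistics of any form, then for every $r$ it has an exact minimizer with second moment $n$, of which at most $(K+2)/r$ lies outside $r$ directions. We also show that statistics cost memory. In a gated layer with $d>n$ inputs, a deterministic one-pass algorithm with continuous state needs $(d-n)(K-1)$ real registers to keep any fixed positive cosine with the gradient on all sequences.

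Keeping $\varepsilon n$ outside the leading $r$ directions at every minimizer therefore takes at least $(d-n)(\varepsilon nr-3)$ registers. When $\varepsilon\le 1/2$ and $r$ divides $\varepsilon n$, $d(4\varepsilon nr+5n)$ registers suffice. A sparse-coding example shows that some assumption on the target distribution is necessary.

## 1 Introduction

A visual system that learns from its own stream of fixations faces two demands. It must assign credit without replaying the past, and it must keep its representation diverse, although a constant representation is the easiest one to predict. The first demand favors losses that can be evaluated one time step at a time. The second concerns the distribution of the representation over many time steps.

Velarde and Parra [1] address both demands with a recurrent joint embedding predictive architecture (R-JEPA). They counter collapse with a stop-gradient. They train with Recurrent Forward Propagation (RFP), which replaces the $\mathcal O(n^3)$ tensor of real-time recurrent learning [2] by $\mathcal O(n^2)$ traces. Such traces give exact gradients when units recur independently [3–5]. Appendix E of [1] restricts the method to losses that are sums over time. We ask whether it can be extended, at similar cost, to an objective that has no collapsed minimizers.

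The usual candidates push the embedding toward identity covariance or toward a Gaussian distribution [6–8]. Their cost has motivated cheaper versions. Shigeto et al. [9] use a linear number of covariance statistics, observe that this creates undesirable solutions, and re-randomize the statistics during training. Other methods use random projections [8,10] or detached state [10,11]. Recent counterexamples show that particular JEPA objectives can select the wrong features at every optimum [12,13]. These works do not give a lower bound on the cost of a whole class of objectives.

The closest general bounds we know are classical. Any $K$ expectations can be matched by a distribution on $K+1$ points [14], so excluding rank $r$ needs $K\ge r$. If all statistics are quadratic, the Barvinok–Pataki bound [15,16] raises this to about $r^2/2$. Both results concern exact rank. We measure collapse by the eigenvalues of the second-moment matrix, as in Fig. 3 of [1].

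We make two contributions, both theoretical. First, if a regularizer is minimized by the Gaussian, and all its minimizers keep $\varepsilon n$ of their second moment outside the leading $r$ directions, then it needs $K\ge\varepsilon nr-2$ statistics, whatever their form. For this notion of collapse, that improves the general bound by a factor of about $\varepsilon n$. Second, for deterministic online algorithms with continuous state, every statistic after the first costs $d-n$ registers, even if the gradient is only required approximately on each sequence. A block construction matches the combined bound up to a constant factor in the range given in Section 4.2.

The first proof applies convex localization [17–19] to a product of $r$ Gaussians. The second uses the antipodal argument for continuous widths [20]. Related continuous-state bounds for regression and attention appear in [21].

## 2 Methods

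### 2.1 A gated layer for which forward propagation is exact

An input $z(t)\in\mathbb R^d$ produces the drive $x(t)=Uz(t)\in\mathbb R^n$. We call the $nd$ entries of $U$ *synapses*. The drive enters a reciprocal gated circuit [22], in the form used in [1]:

$$
\begin{aligned}
s(t)&=[1-\tanh(W_{ms}m(t-1))]\odot x(t)+\tanh(W_{ss}s(t-1))\odot s(t-1),\\
m(t)&=[1-\tanh(W_{sm}s(t-1))]\odot x(t)+\tanh(W_{mm}m(t-1))\odot m(t-1).
\end{aligned}\tag{1}
$$

Here $s(0)=m(0)=0$, and the embedding is $h(t)=s(t)$.

We take the four gate matrices to be diagonal. Then $U_{ij}$ affects only $(s_i,m_i)$, and its two sensitivities obey a closed forward recursion. We write $\Gamma_{ij}(t)=\partial h_i(t)/\partial U_{ij}$.

Appendix D of [1] asserts a closed recursion for dense gates as well, but this does not hold in general. A sensitivity supported on unit $i$ acquires, one step later, the component $J_{ki}\Gamma_{ij}$ on unit $k\ne i$, where $J$ is the state Jacobian. Diagonal gates remove this difficulty, so the costs found below are due to the objective.

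### 2.2 Objectives and their statistics

Let $\mu_T=\frac1T\sum_{t=1}^T\delta_{h(t)}$. We study

$$
E=\frac1T\sum_{t=2}^T\ell(h(t-1),h(t))+R(\mu_T),\tag{2}
$$

where $\ell$ is any $C^1$ prediction loss.

Let $\mathcal P$ be the set of probability distributions on $\mathbb R^n$ with all moments finite. A *regularizer* is a function $R:\mathcal P\to\mathbb R$ with a first variation. This means that each $\mu\in\mathcal P$ has a $C^1$ function $\psi_\mu$ of polynomial growth, with $\psi_\mu(0)=0$, such that:

1. Along every segment $\mu_a=(1-a)\mu_0+a\mu_1$, we have $\frac{d}{da}R(\mu_a)=\int\psi_{\mu_a}\,d(\mu_1-\mu_0)$.
2. The gradient $\nabla\psi_\mu(h)$ is jointly continuous in $h$ and $\mu$, where distributions converge weakly and in all moments.

The *number of statistics* of $R$ is

$$
K=\dim\operatorname{span}\{\psi_\mu:\mu\in\mathcal P\},
$$

which may be infinite. A $C^1$ function of the expectations of $k$ functions, each $C^1$ and of polynomial growth, has $K\le k$. In particular, a time average has $K\le1$. Multiplying $R$ by a positive weight changes neither $K$ nor the minimizers.

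We use two consequences of the definition. If $\varphi_1,\dots,\varphi_K$ is a basis of the span, property 1 gives

$$
\int\varphi_a\,d\mu=\int\varphi_a\,d\nu\ \text{ for all }a\quad\Longrightarrow\quad R(\mu)=R(\nu).\tag{3}
$$

The mean value theorem and property 2 give

$$
\frac{\partial R(\mu_T)}{\partial h(t)}=\frac1T\nabla\psi_{\mu_T}(h(t)).\tag{4}
$$

A *minimizer* of $R$ always means a global minimizer over $\mathcal P$. We say that $R$ has a *Gaussian target* if $\mathcal N=\mathcal N(0,I_n)$ is one of its minimizers.

Let $\Sigma(\mu)=\int hh^T d\mu$, which is the matrix $HH^T$ of [1], and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. We measure collapse by

$$
\operatorname{Tail}_r(\mu)=\sum_{j>r}\lambda_j=\min_{\dim V\le r}\int\operatorname{dist}(h,V)^2\,d\mu .
$$

The Gaussian has $\operatorname{Tail}_r=n-r$ for $r\le n$. We write $\operatorname{Var}$ for the trace of the covariance, $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathcal W_2$ for the quadratic Wasserstein distance.

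### 2.3 Online algorithms

An *online algorithm with $M$ registers* is deterministic and reads $z(1),\dots,z(T)$ once, with the weights held fixed. After each step it retains only a vector in $\mathbb R^M$, which depends continuously on the inputs read so far. Continuity excludes packing many real numbers into one. The weights, $t$ and $T$ are available for free, and computation is unrestricted.

The algorithm outputs an estimate $\hat g$ of $g=\partial E/\partial U$. It is *aligned* if, for each $T$, there is a $c>0$ such that $\hat g\neq0$ and

$$
\langle\hat g,g\rangle\ge c\,|\hat g|\,|g|
$$

on every sequence with $g\ne0$. An exact algorithm is aligned with $c=1$.

## 3 Result: With a Gaussian target, few statistics cannot rule out collapse

### 3.1 Collapsed minimizers of the regularizer

**Theorem 1.** *Let $R$ have a Gaussian target and $K<\infty$ statistics.*

*(a) For every $r\ge1$, $R$ has a minimizer $\nu=\frac1r\sum_{j=1}^r\nu_j$, a mixture of $r$ distributions, with $\int|h|^2d\nu=n$ and*

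$$
\operatorname{Tail}_r(\nu)\le\frac1r\sum_{j=1}^r\operatorname{Var}(\nu_j)\le\frac{K+2}{r}.
$$

*(b) There is a single minimizer $\nu$ with $\int|h|^2d\nu=n$ and*

$$
\operatorname{Tail}_r(\nu)\le\frac{2(K+1+\log_2r)}{r}\qquad\text{for all }2\le r\le n .
$$

*(c) Let $\mu_X$ be the empirical distribution of $r$ independent samples $X=(X_1,\dots,X_r)$ from $\mathcal N$. There are minimizers $\nu_X$ with $\mathbb E\,\mathcal W_2^2(\mu_X,\nu_X)\le2(K+1)/r$.*

The proof is in Appendix A. The bounds involve no smoothness constants and do not depend on $n$.

For example, with $K=\mathcal O(n)$ statistics, part (a) gives an exact minimizer with 99% of its second moment in a bounded number of directions, however wide the embedding is. Part (b) gives a minimizer whose spectrum decays essentially as an inverse square, since $\lambda_{2r}\le\operatorname{Tail}_r/r$. Appendix A.5 extends part (a) to targets near a Lipschitz image of a Gaussian, including the uniform distribution on a sphere.

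Part (c) also says something about regularizers that are redrawn at random during training. Suppose that each draw $R_\omega$ has a Gaussian target and at most $K$ statistics. Suppose also that $R_\omega(\mu)-\min R_\omega\le L\,\mathcal W_2^2(\mu,\nu)$ for all $\mu$ and all minimizers $\nu$. Averaging (c) over $\omega$ shows that one fixed distribution on $r$ points has expected excess penalty at most $2L(K+1)/r$. An expected excess of order $Ln$ on all such distributions therefore still requires $K=\Omega(nr)$.

### 3.2 On data with few scenes, every optimum collapses

Theorem 1 gives a tie between the Gaussian and a collapsed distribution. We now show that the prediction loss can break this tie in favor of collapse.

Let a scene label $S$ be uniform on $\{1,\dots,r\}$. Given $S=j$, let $(z(t))_{t\in\mathbb Z}$ be a stationary sequence of patches with marginal $\pi_j$. Assume that the $\pi_j$ have no atoms and are carried by disjoint Borel sets. Assume also that, for some $p>0$,

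$$
\Pr\big(z(t+1)\in\cdot\mid S,z(t),z(t-1),\dots\big)\ge p\,\pi_S(\cdot).\tag{5}
$$

Thus a saccade lands on a fresh location of the scene with probability at least $p$. The remaining dynamics are arbitrary.

In this subsection the encoder is any measurable recurrence $h(t)=C(h(t-1),z(t))$ that is $\rho$-Lipschitz in its first argument, for a fixed $\rho<1$. We require a stationary solution, given by a fixed function of the present and past inputs, whose distribution $\mu$ lies in $\mathcal P$. The predictor $G$ is any measurable map.

**Theorem 2.** *Let $R$ have a Gaussian target and $K<\infty$ statistics. For the data and encoders above, every pair $(C,G)$ within $\eta$ of the infimum of*

$$
\mathbb E|h(t+1)-G(h(t))|^2+R(\mu)
$$

*satisfies*

$$
\operatorname{Tail}_r(\mu)\le\mathbb E\operatorname{Var}(h(t)\mid S)\le\frac{4(K+2)/r+\eta}{p(1-\rho)^2}.
$$

The proof is in Appendix B. Increasing the weight of $R$ does not change the bound.

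The data alone do not force this loss of dimensions. For comparison, take the full covariance penalty $R=\alpha|\Sigma-I|^2$. A memoryless encoder with Gaussian output and $G=0$ has objective value $n$. Every pair within $\eta$ of the infimum then has $|\Sigma-I|^2\le(n+\eta)/\alpha$, which is small for large $\alpha$.

## 4 Result: Forward propagation pays for every statistic

### 4.1 A lower bound on memory

Evaluating $K$ statistics online takes only $K$ registers. Following the gradient takes many more, because the way in which the statistics enter it is not known until the sequence ends.

**Theorem 3.** *Let $d>n$ and let $U$ have rank $n$. In (1), take $W_{ms}=wI$ with any $w\neq0$, and let the other gate matrices be zero. For every prediction loss $\ell$ and every regularizer with $K$ statistics, an aligned online algorithm for (2) needs*

$$
M\ge(d-n)(K-1).
$$

*If $K=\infty$, no finite $M$ works for all $T$. The same bounds hold if $g$ is defined with a stop-gradient on the second argument of $\ell$.*

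The proof is in Appendix C. It does not use a Gaussian target. The gate weights may be arbitrarily close to the zero initialization of [1].

### 4.2 The trade-off between memory and dimension

**Theorem 4.** *Let $d>n$, $1\le r<n$ and $\varepsilon>0$.*

*(a) Suppose that $R$ has a Gaussian target and that all its minimizers satisfy $\operatorname{Tail}_r\ge\varepsilon n$. Then $K\ge\varepsilon nr-2$. At the weights of Theorem 3, every aligned online algorithm needs*

$$
M\ge(d-n)(\varepsilon nr-3).
$$

*(b) If $\varepsilon\le1/2$ and $\varepsilon n$ is an integer multiple of $r$, there is such a regularizer with $K\le\varepsilon n(2r+1)$. For all diagonal gates, the exact gradient $\partial E/\partial U$ can then be computed online with*

$$
M\le d(4\varepsilon nr+5n).
$$

The proof is in Appendix D. In the range of part (b), with $d\ge2n$, $\varepsilon r\ge1$ and $n\ge6$, the optimal cost is $\Theta(\varepsilon r)$ registers per synapse. The ratio of the two bounds tends to 4 as $d/n$ and $\varepsilon r$ grow.

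Consider a regularizer with a Gaussian target whose minimizers all have $\Sigma=I$. For even $n$, taking $r=n/2$ and $\varepsilon=1/2$ gives $K\ge n^2/4-2$. The $n(n+1)/2$ statistics of the full covariance penalty are therefore optimal up to an asymptotic factor of two. At $d=2n$ the memory is $\Omega(n^3)$. This is the order that RFP was designed to avoid, and here it arises without any recurrent coupling between units.

### 4.3 Sparse codes avoid the cost

The assumption on the target cannot be removed. In the spirit of sparse coding [23], consider

$$
R_{\rm sp}(\mu)=\sum_i\Big(\int h_i^2\,d\mu-1\Big)^2+\int\sum_{i\ne k}h_i^2h_k^2\,d\mu .
$$

Jensen's inequality gives $R_{\rm sp}(\mu)\ge|\Sigma(\mu)-I|^2$. The value zero is attained when one uniformly chosen unit equals $\pm\sqrt n$ and the others are silent. Hence every minimizer has $\Sigma=I$.

The second term is a time average, so it can share an accumulator with the prediction loss. The first term needs one more trace per synapse, namely $\sum_th_i(t)\Gamma_{ij}(t)$. Including the two sensitivities, the state and the $n$ second moments, the exact gradient takes $4nd+3n$ registers. In exchange, every minimizer has at most one active unit at a time, and $R_{\rm sp}(\mathcal N)=n(n-1)$.

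## 5 Conclusion

We have bounded how far forward propagation can be extended beyond additive losses. With a Gaussian target and $d\ge2n$, an aligned online algorithm with $k\ge1$ registers per synapse can only follow objectives whose regularizer has a minimizer concentrated in $\mathcal O(k)$ directions. Block decorrelation attains this order.

The memory bound concerns deterministic algorithms and worst-case sequences. It does not exclude randomized estimators, or rules with detached running statistics that work on average. Nor does it decide whether the stop-gradient dynamics of R-JEPA avoid collapse. The sharp trade-off for $r\gg\varepsilon n$ remains open.

## Appendix A. Proof of Theorem 1

### A.1 Localization

Call a probability distribution on $\mathbb R^N$ *strongly log-concave* if it has a density $e^{-|x|^2/2-V(x)}$, where $V$ is convex and may take the value $+\infty$. We use three standard facts.

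- This class is closed under products, under conditioning on convex sets of positive probability, and under taking marginals (Prékopa [24]).
- Its members satisfy $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (Brascamp–Lieb [25]). In particular, their covariance eigenvalues are at most 1.
- A continuous map from the sphere $\mathbb S^k$ to $\mathbb R^k$ takes the same value at some antipodal pair (Borsuk–Ulam). In particular, a continuous odd map has a zero.

The following lemma is a variance form of the localization method of [17–19]. We include a proof.

**Lemma.** *Let $X\in\mathbb R^N$ be strongly log-concave, and let $f_1(X),\dots,f_k(X)$ be integrable. Up to null sets, there is a finite partition of $\mathbb R^N$ into convex cells $P$ of positive probability such that*

$$
\mathbb E[f_a(X)\mid P]=\mathbb Ef_a(X)\ \text{ for all }a,P,\qquad\sum_P\Pr(P)\operatorname{Var}(X\mid P)\le k+1 .
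$$

*Proof.* Subtract constants so that $\mathbb Ef_a=0$. If $N\le k$, the trivial partition works, so assume $N>k$.

Consider a convex cell $P$ on which every $f_a$ has mean zero. Let $b$ be its barycenter, and let $\sigma_1\ge\dots\ge\sigma_N$ be its covariance eigenvalues. For a unit vector $\theta$ in the span of the leading $k+1$ eigenvectors, put

$$
F_a(\theta)=\mathbb E\big[f_a(X)\,\mathbf 1\{\langle X-b,\theta\rangle>0\}\mid P\big].
$$

Hyperplanes have probability zero, so $F$ is continuous by dominated convergence. It is odd because each $f_a$ has mean zero on $P$. Hence $F(\theta)=0$ for some $\theta$. Cut $P$ along the corresponding hyperplane. Both halves have positive probability, since the cut passes through $b$, and every $f_a$ has mean zero on each half.

We next bound the variance removed by this cut. Work conditionally on $P$, and put $Y=\langle X-b,\theta\rangle$ and $v=\mathbb EY^2$. Then $\sigma_{k+1}\le v\le1$. The Brascamp–Lieb inequality applied to $Y^2$ gives $\mathbb EY^4\le v^2+4v\le5v$. Hölder's inequality gives $v^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. By the law of total variance, the average variance falls by

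$$
\mathbb E\big|\mathbb E[X\mid\operatorname{sign}Y]-b\big|^2\ge\mathbb E\big(\mathbb E[Y\mid\operatorname{sign}Y]\big)^2\ge(\mathbb E|Y|)^2\ge\frac{\sigma_{k+1}^2}{5}.
$$

Since all $\sigma_j\le1$, we also have $\sigma_{k+1}\ge(\operatorname{Var}(X\mid P)-k)_+/N$.

Start from $\mathbb R^N$ and cut every cell in each round. Let $v_q$ be the average variance after $q$ rounds. Jensen's inequality gives

$$
v_{q+1}\le v_q-\frac{(v_q-k)_+^2}{5N^2}.
$$

Therefore $v_q\le k+1$ after finitely many rounds. ∎

### A.2 A minimizer with $r$ clusters

Let $\varphi_1,\dots,\varphi_K$ be as in (3), and put $\varphi_{K+1}(h)=|h|^2$. Apply the Lemma to $X=(X_1,\dots,X_r)\sim\mathcal N^{\otimes r}$ and the $K+1$ functions

$$
f_a(X)=\frac1r\sum_{j=1}^r\varphi_a(X_j).\tag{6}
$$

The number of constraints does not grow with $r$. Thus some cell $P$ has $\operatorname{Var}(X\mid P)\le K+2$.

Let $\nu_j$ be the distribution of $X_j$ given $P$, and put $\nu=\frac1r\sum_j\nu_j$. This distribution has bounded density with respect to $\mathcal N$, so it lies in $\mathcal P$. Moreover,

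$$
\int\varphi_a\,d\nu=\mathbb E[f_a\mid P]=\int\varphi_a\,d\mathcal N .
$$

By (3), $\nu$ is a minimizer, and its second moment is $n$. Finally,

$$
\sum_j\operatorname{Var}(\nu_j)=\operatorname{Var}(X\mid P)\le K+2 .
$$

Taking $V$ to be the span of the $r$ cluster means bounds $\operatorname{Tail}_r(\nu)$ and proves (a).

### A.3 All scales at once

We construct equal mixtures $\nu^{(q)}$ of $2^q$ strongly log-concave distributions, starting from $\nu^{(0)}=\mathcal N$. Let $D_q$ be the set of component means at level $q$.

For $q\ge1$, take the product of two copies of each component of $\nu^{(q-1)}$. Apply the Lemma to the averages, as in (6), of the $K+q$ functions

$$
\varphi_1,\dots,\varphi_{K+1},\qquad\operatorname{dist}(\cdot,D_1)^2,\dots,\operatorname{dist}(\cdot,D_{q-1})^2 .
$$

Choose a cell of variance at most $K+q+1$, and let its $2^q$ marginals be the components of $\nu^{(q)}$. They are strongly log-concave. All the listed expectations are the same under $\nu^{(q)}$ as under $\nu^{(q-1)}$, and

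$$
\int\operatorname{dist}(h,D_q)^2\,d\nu^{(q)}\le\frac{K+q+1}{2^q}.
$$

Later steps preserve this integral. Stop at level $\lfloor\log_2n\rfloor$. For a given $r$, use $V=\operatorname{span}D_q$ with $q=\lfloor\log_2r\rfloor$. This proves (b).

### A.4 Typical configurations

Apply the Lemma to (6) with $a\le K$ only. Every cell $P$ defines a minimizer as in A.2. Let $\nu_X$ be the minimizer of the cell containing $X$, and let $X'$ be a conditionally independent sample from that cell. Coupling $X_j$ with $X_j'$ gives

$$
\mathbb E\,\mathcal W_2^2(\mu_X,\nu_X)\le\frac1r\mathbb E|X-X'|^2=\frac2r\sum_P\Pr(P)\operatorname{Var}(X\mid P)\le\frac{2(K+1)}r .
$$

This proves (c). ∎

### A.5 Other targets

Replace the Gaussian target by the following assumption. Some minimizer is the distribution of a random vector $h$ with $\mathbb E|h-f(Z)|^2\le\Delta^2$, where $Z$ is a standard Gaussian of any finite dimension and $f$ is $\Lambda$-Lipschitz.

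Run A.2 in the space of $Z$, using the $K+2$ conditional expectations of $\varphi_1(h),\dots,\varphi_{K+1}(h)$ and $|h-f(Z)|^2$ given $Z$. Draw $Z$ from the resulting mixture, and then draw $h$ from its original conditional distribution given $Z$. The new distribution $\nu$ of $h$ has bounded density with respect to the old one, and these $K+2$ expectations are unchanged. So $\nu$ is a minimizer with the same second moment. Comparing $h$ with the images under $f$ of the $r$ cluster means gives

$$
\sqrt{\operatorname{Tail}_r(\nu)}\le\Lambda\sqrt{(K+3)/r}+\Delta .
$$

For the uniform distribution on the sphere of radius $\sqrt n$, take $h=\sqrt n\,Z/|Z|$ and let $f$ be the identity. We may use $\Delta^2=2$, because $\mathbb E(|Z|-\sqrt n)^2\le\mathbb E(|Z|^2-n)^2/n=2$.

## Appendix B. Proof of Theorem 2

### B.1 A collapsed encoder with small loss

As in the equal-law comparison of [12], we compare against an encoder that pays no additional regularization cost.

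Take $\nu_1,\dots,\nu_r$ from Theorem 1(a). An atomless Borel distribution on $\mathbb R^d$ can be mapped measurably onto any distribution on $\mathbb R^n$. Since the $\pi_j$ are carried by disjoint sets, a single map $f$ sends every $\pi_j$ to $\nu_j$.

Use $C(h,z)=f(z)$ and $G(h)=h$. This pair minimizes $R$. Given $S=j$, both $h(t)$ and $h(t+1)$ have distribution $\nu_j$, so the prediction loss is at most $\frac4r\sum_j\operatorname{Var}(\nu_j)$. Hence every pair within $\eta$ of the infimum satisfies

$$
\mathbb E|h(t+1)-G(h(t))|^2\le4(K+2)/r+\eta .\tag{7}
$$

### B.2 Small loss implies small variance within scenes

Fix such a pair and condition on $S=j$. Let $L_j$ be its prediction loss and $V_j$ the variance of $h(t)$ under this conditioning. Define

$$
\bar C(h)=\int C(h,z)\,d\pi_j(z).
$$

By (5) and the finiteness of moments, the integral exists for some $h$. The Lipschitz condition then shows that it exists for all $h$ and that $\bar C$ is $\rho$-Lipschitz.

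Let $a$ and $v$ be the conditional mean and variance of $h(t+1)$ given the inputs up to time $t$. By (5), this conditional distribution is a mixture in which a component of weight $p$ has mean $\bar C(h(t))$. For $p<1$, the variance between the two components is $\frac p{1-p}|\bar C(h(t))-a|^2$, and it is at most $v$. For $p=1$, we have $a=\bar C(h(t))$. In both cases,

$$
\mathbb E\big[|h(t+1)-\bar C(h(t))|^2\mid\text{past}\big]=v+|a-\bar C(h(t))|^2\le v/p .
$$

Since $G(h(t))$ is a function of the past, $\mathbb Ev\le L_j$.

A $\rho$-Lipschitz map multiplies variance by at most $\rho^2$. Stationarity and the triangle inequality therefore give

$$
\sqrt{V_j}\le\rho\sqrt{V_j}+\sqrt{L_j/p},\qquad\text{so}\qquad V_j\le\frac{L_j}{p(1-\rho)^2}.
$$

Average over $j$ and use (7). The bound on $\operatorname{Tail}_r$ follows by taking the span of the $r$ scene means. ∎

## Appendix C. Proof of Theorem 3

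We place vectors from $\ker U$ in the input. They leave the network trajectory unchanged, but they affect the gradient in a way that depends on the rest of the sequence.

### C.1 The gradient

At the stated weights, $m(t)=x(t)$ and

$$
h(t)=\beta(t)\odot x(t),\qquad\beta_i(t)=1-\tanh(wx_i(t-1))>0,
$$

with $x(0)=0$. Thus every sequence of embeddings is produced by some sequence of drives. Every drive $x$ is produced by the input $U^+x$, where $U^+$ is a right inverse of $U$.

The gradient is

$$
g=\sum_t\frac{\partial E}{\partial x(t)}\,z(t)^T,
$$

and its coefficients depend only on the drives. The drive $x(t)$ affects only $h(t)$ and $h(t+1)$, and the second effect vanishes when $x(t+1)=0$. At such a time, with $1<t<T$, equation (4) gives

$$
\frac{\partial E}{\partial x(t)}=\frac1T\,\beta(t)\odot\Big[\nabla\psi_{\mu_T}(h(t))+\nabla_1\ell(h(t),h(t+1))+\nabla_2\ell(h(t-1),h(t))\Big].\tag{8}
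$$

A stop-gradient deletes the last term, which does not affect the argument.

### C.2 A probe that addresses one unit

Let $e_i$ be the $i$th coordinate vector. Put $\beta_A=1-\tanh w$ and $\beta_B=1-\tanh(w/\beta_A)$. Both are positive, and they differ because $w\ne0$. For $y\in\mathbb R^n$, let $y^A$ and $y^B$ denote $y$ with its $i$th coordinate divided by $\beta_A$ and $\beta_B$, respectively.

Following a zero drive, the *probe* $(i,y)$ consists of eight steps:

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Drive $x$ | $0$ | $e_i$ | $y^A$ | $0$ | $e_i$ | $e_i/\beta_A$ | $y^B$ | $0$ |
| Embedding $h$ | $0$ | $e_i$ | $y$ | $0$ | $e_i$ | $e_i$ | $y$ | $0$ |

At steps 3 and 7, the bracket in (8) is the same. The gate of unit $i$ is $\beta_A$ at step 3 and $\beta_B$ at step 7. All other gates equal 1 at both steps.

Add $\xi\in\ker U$ to the input at step 3 and subtract it at step 7. The drives do not change, and the gradient changes by exactly

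$$
\frac{\beta_A-\beta_B}{T}\,\big(\partial_i\psi_{\mu_T}(y)+\kappa\big)\,e_i\xi^T.\tag{9}
$$

The constant $\kappa$ depends only on $\ell$, $i$ and $y$.

### C.3 Independent probes

Fix a finite $k$ with $2\le k\le K$. If $K\le1$, there is nothing to prove. Choose $\mu^1,\dots,\mu^k$ with linearly independent first variations.

A function in their span vanishes at the origin, so it is zero if all its partial derivatives are zero. The functionals $\varphi\mapsto\partial_i\varphi(y)$ therefore span the dual space. Choose pairs $(i_b,y_b)$, $b\le k$, such that the matrix

$$
\big[\partial_{i_b}\psi_{\mu^a}(y_b)\big]_{a,b}
$$

is invertible. Let the *prefix* be the concatenation of these $k$ probes.

By the strong law of large numbers, for each $a$ the prefix has a continuation whose empirical distributions $\mu_T^a$ converge to $\mu^a$, weakly and in all moments. By property 2, we can fix $T$ so large that the matrix remains invertible with $\mu_T^a$ in place of $\mu^a$.

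Adding the constant $\kappa_b$ to column $b$, for every $b$, is a perturbation of rank at most one. Hence the matrix

$$
A_{ab}=\partial_{i_b}\psi_{\mu_T^a}(y_b)+\kappa_b
$$

has $k-1$ linearly independent columns. Insert vectors $\xi_b\in\ker U$ into the corresponding probes. Together they form a vector $\xi\in\mathbb R^D$, where $D=(d-n)(k-1)$.

By (9), the gradient under continuation $a$ is $g_a+Y_a(\xi)$, where $g_a$ does not depend on $\xi$ and

$$
Y_a(\xi)=\frac{\beta_A-\beta_B}{T}\sum_bA_{ab}\,e_{i_b}\xi_b^T .
$$

If $Y_a(\xi)=0$ for all $a$, summing the rows gives $\sum_bA_{ab}\xi_b=0$ for all $a$, and so $\xi=0$. Thus the linear map $\xi\mapsto(Y_a(\xi))_a$ is injective.

### C.4 Antipodal inputs

Let $c\in(0,1]$ be the alignment constant for this $T$. By injectivity, there is a sphere about the origin of $\mathbb R^D$ on which

$$
\max_a|Y_a(\xi)|>\frac1c\max_a|g_a| .
$$

Suppose that $M<D$. The state of the algorithm after the prefix is continuous in $\xi$. By Borsuk–Ulam, it takes the same value at two points $\pm\xi$ of this sphere.

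Choose $a$ with $|Y_a(\xi)|>|g_a|/c$, and write $Y=Y_a(\xi)$. Under continuation $a$, the algorithm returns the same $\hat g$ for the two nonzero gradients $g_a\pm Y$. Adding the two alignment inequalities gives

$$
2|g_a|\ge\frac{2\langle\hat g,g_a\rangle}{|\hat g|}\ge c\big(|g_a+Y|+|g_a-Y|\big)\ge2c|Y|,
$$

a contradiction. Hence $M\ge(d-n)(k-1)$ for every finite $k\le K$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Lower bound

If $K$ is finite, Theorem 1(a) gives $\varepsilon n\le(K+2)/r$. If $K$ is infinite, the bound on $K$ is immediate. Theorem 3 then gives the bound on $M$.

### D.2 Block decorrelation

We decorrelate units in groups, as in group whitening [26]. Put $b=\varepsilon n/r$. Since $\varepsilon\le1/2$, we can choose $b$ disjoint blocks $B$ of $2r$ units each. Define

$$
R(\mu)=\sum_B|\Sigma_B(\mu)-I|^2,
$$

where $\Sigma_B$ is the principal submatrix on $B$. This regularizer has a Gaussian target and at most $br(2r+1)=\varepsilon n(2r+1)$ statistics.

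Let $V$ be any subspace of dimension at most $r$. The vectors supported on $B$ and orthogonal to $V$ contain a subspace of dimension $r$. Let $Q_B$ be the orthogonal projection onto that subspace. Then $\sum_BQ_B$ projects onto a subspace of $V^\perp$, and Cauchy–Schwarz gives

$$
\int\operatorname{dist}(h,V)^2\,d\mu\ge\sum_B\operatorname{Tr}(Q_B\Sigma)\ge br-\sqrt r\sum_B|\Sigma_B-I|\ge\varepsilon n-\sqrt{\varepsilon n\,R(\mu)} .
$$

In particular, every minimizer has $\operatorname{Tail}_r\ge\varepsilon n$.

### D.3 Forward propagation

For a unit $i$ in block $B$, the chain rule gives

$$
\frac{\partial R(\mu_T)}{\partial U_{ij}}=\frac4T\sum_{k\in B}\big(\Sigma(\mu_T)-I\big)_{ik}\sum_{t=1}^Th_k(t)\,\Gamma_{ij}(t).
$$

For a unit outside the blocks, this derivative is zero. The algorithm therefore maintains:

- the inner sums over $t$, in $4br^2d$ registers;
- two sensitivities and one accumulator for the prediction loss per synapse, in $3nd$ registers;
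- the block second moments and the state $(s,m)$, in $br(2r+1)+2n\le2nd$ registers.

All of these are updated forward in time and are continuous in the inputs. They determine the exact gradient at time $T$, and their total is at most $d(4\varepsilon nr+5n)$. ∎
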